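# Bi-Criteria Submodular Optimization with a Known Cost: Cube-Root Resilience and Bandit Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bi-criteria problems on $n$ elements in which a monotone submodular utility must be learned from noisy evaluations, while the cost is known but has arbitrary structure. The general guarantees previously available lose a factor of about $\sqrt n$. We show that the correct exponent is $1/3$. For every known constraint, a resilient algorithm finds a feasible $O(n^{1/3})$-approximation with $O(n^2)$ oracle calls, all on subsets of feasible sets. More generally, $O(n^{k+1})$ calls give the factor $O((n/k)^{1/3})$, whereas any algorithm with $N\ge n$ exact calls loses $\Omega((n/\log N)^{1/3})$. The same exponent governs Submodular Cost Submodular Cover with a known cost. Under bandit feedback and any downward-closed constraint, we attain the cube-root ratio with regret $\tilde O(n^{4/3}\sqrt T)$ and no constraint violation. The results concern oracle calls and regret; computation is unrestricted.

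## 1 Introduction

In many selection problems the two criteria are known to very different degrees. The reach of a marketing campaign or the value of a sensor network has to be measured. Prices, bulk discounts and compatibility rules may be complicated, but they are written down in advance.

Aggarwal, Jain, Pokhriyal and Quinn (2026) gave a general way to learn in bi-criteria problems. They call an offline algorithm $(\alpha,\beta,\delta,N)$-resilient if it makes $N$ oracle calls and its $(\alpha,\beta)$ guarantee loses at most $\delta\epsilon$ under oracle error $\epsilon$. Any such algorithm yields a bandit learner with regret and cumulative constraint violation (CCV) $\tilde O(\delta^{2/3}N^{1/3}T^{2/3})$. The reduction needs no structure, but a resilient algorithm has to be supplied for each problem.

Their three applications share a feature. One function is a noisy monotone submodular utility, and the other is exact. Evaluating a known function takes no plays, so only calls to the utility cause regret. This suggests a question:

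> *Which resilience guarantee is available for every known cost, when only calls to the utility are charged?*

Earlier results point to a factor of $\sqrt n$. One can approximate the utility everywhere within $O(\sqrt n\log n)$ and optimize the surrogate, and polynomially many calls cannot produce a much better surrogate (Goemans et al., 2009). Square-root lower bounds also hold when the cost must be queried (Iyer and Bilmes, 2013), or when the constraint is given by a linear optimization oracle (Bruggmann and Zenklusen, 2019).

We show that the answer is $n^{1/3}$, up to a factor $(\log n)^{1/3}$. Thus a submodular function can be optimized over any known family polynomially better than it can be approximated everywhere from the same number of calls.

The difficulty is to rule out one valuable set hidden among exponentially many poor ones. Sampling shows that most feasible sets are poor, but it does not certify this for any unsampled set. We build certificates from the union $U$ of about $n^{1/3}$ sampled sets. This union has small value, and typical elements add little to it. Although $U$ may be infeasible, both facts can be verified inside feasible sets.

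Our contributions are the following.

1. **Resilience under every known constraint.** We give an $(\Omega(n^{-1/3}),1,O(n^{1/3}),O(n^2))$-resilient maximization algorithm, and a trade-off between the ratio and the number of calls (Theorem 1).
2. **Cover without curvature.** For every known monotone subadditive cost, we reach utility $\kappa-\omega$ with cost factor $O(n^{1/3}\ln(8\kappa/\omega))$ (Theorem 2).
3. **Nearly matching limits.** The trade-off in Theorem 1 is optimal within $O(\log^{1/3}n)$ over its whole range, even with exact calls on arbitrary sets. The exponent in Theorem 2 is optimal as well (Theorem 3).
4. **The online threshold.** Bandit learners attain these ratios with regret $\tilde O(\sqrt T)$ for maximization and $O(\log T)$ for cover. Substantially better ratios force linear regret or CCV at every polynomial horizon (Theorems 4 and 5).

## 2 Related Work

**Table 1.** Our guarantees with polynomially many calls ($k=1$). For cover, $\kappa$ and $\omega$ are constants and the oracle error is $O(n^{-2/3})$.

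| Problem | Known cost | $\alpha$ | $\beta$ | $\delta$ | $N$ | Limit for polynomial $N$ |
|---|---|---|---|---|---|---|
| Max | arbitrary | $\Omega(n^{-1/3})$ | $1$ | $O(n^{1/3})$ | $O(n^2)$ | $\alpha=O((\log n/n)^{1/3})$ |
| Cover | monotone, subadditive | $O(n^{1/3})$ | $1-\omega/\kappa$ | $0$ | $\tilde O(n^{7/3})$ | $\alpha=\Omega((n/\log n)^{1/3})$ |

### 2.1 Offline Optimization with General Costs and Constraints

Goemans et al. (2009) construct, from polynomially many exact calls, a function within $O(\sqrt n\log n)$ of a monotone submodular function on every set. They also prove a lower bound of $\Omega(\sqrt n/\log n)$ for this task. Optimizing their surrogate gives the best earlier ratio we know for an arbitrary known constraint. It may query infeasible sets.

Iyer and Bilmes (2013) use this surrogate for Submodular Cost Submodular Cover (SCSC) and its knapsack counterpart. Building on Svitkina and Fleischer (2011), they rule out bi-criteria factors $n^{1/2-\eta}$ with polynomially many calls. Bruggmann and Zenklusen (2019) bound the ratio by $O(n^{-1/2}\log n/\log\log n)$ when the constraint is accessed through linear optimization. These lower bounds hide the optimum in the cost or constraint, so they do not apply when that is known. The greedy guarantee for SCSC (Crawford et al., 2019), which Aggarwal et al. use, is proportional to a curvature parameter that can equal $n$.

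### 2.2 Hard Submodular Functions

Balcan and Harvey (2018) use expanders to construct matroids whose ranks on superpolynomially many sets can independently be made high or low, with a gap of $\tilde\Omega(n^{1/3})$. They deduce lower bounds for learning and sketching. Our hard instances are a version of their construction, used for the cost and the utility at once. Our main new result is the algorithm that meets this bound.

### 2.3 Combinatorial Bandits with Bandit Feedback

Nie et al. (2023) gave a robustness-based reduction for one objective, which Aggarwal et al. (2026) extended to two criteria. Aggarwal (2026) proves resilience for submodular maximization over matroids. The applications in these papers rely on particular constraints or costs. For matroids and knapsacks, their constant ratios are much better than any guarantee that holds for all constraints.

## 3 Resilience with a Known Cost

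Let $\Omega$ have $n\ge2$ elements. A *utility* is a monotone submodular function $u:2^\Omega\to\mathbb R_{\ge0}$ with $u(\emptyset)=0$. We write $u(A\mid B)=u(A\cup B)-u(B)$, and $x(S)=\sum_{i\in S}x_i$ for a vector $x$. Given a known cost $c:2^\Omega\to\mathbb R_{\ge0}$ and a threshold $\kappa$, we study

$$
\text{(Max)}\quad \max\{u(S):c(S)\le\kappa\},\qquad
\text{(Cover)}\quad \min\{c(S):u(S)\ge\kappa\}.
$$

We assume feasibility and let $\mathrm{OPT}$ denote an optimal set. An *$\epsilon$-oracle* answers a call on $S$ with a number $\hat u(S)$ within $\epsilon$ of $u(S)$. Its errors may depend on the history of the run.

**Definition 1** (Aggarwal et al., 2026, with only utility calls counted). An algorithm is *$(\alpha,\beta,\delta,N)$-resilient* if it makes at most $N$ calls to an $\epsilon$-oracle and its output $S$ satisfies

$$
\begin{aligned}
&\mathbb E\,u(S)\ge\alpha\,u(\mathrm{OPT})-\delta\epsilon,&&\mathbb E\,c(S)\le\beta\kappa+\delta\epsilon&&\text{for (Max)},\\
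&\mathbb E\,c(S)\le\alpha\,c(\mathrm{OPT})+\delta\epsilon,&&\mathbb E\,u(S)\ge\beta\kappa-\delta\epsilon&&\text{for (Cover)}.
\end{aligned}
$$

As in the original definition, running time is unrestricted. Our algorithms take exponential time. Polynomial time is not to be expected for (Max), since it includes maximum independent set, which is NP-hard to approximate within $n^{1-\eta}$ (Zuckerman, 2007).

Throughout, $k\in\{1,\dots,n\}$ is a parameter, and

$$
\tau=\big\lceil16(n/k)^{1/3}\big\rceil,\qquad D=\sum_{j=0}^k\binom nj .
$$

## 4 Resilience Guarantees for General Costs

### 4.1 Resilience Guarantee for Maximization

Let $\mathcal I$ be the family of subsets of feasible sets. For a vector $w$, let $B_w$ denote its support. The algorithm works with the set of *candidates*

$$
X=\Big\{w\in\tfrac1n\mathbb Z_{\ge0}^\Omega:\ w(\Omega)=1,\ \ \max_i w_i\le\tfrac1{k\tau},\ \ B_w\in\mathcal I\Big\}.
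$$

A candidate is a guess at how the optimal value is shared among the elements. Note that $|X|\le\binom{2n-1}{n}\le4^n$.

**Algorithm 1: Probe-and-Reweight**

1. Query every $I\in\mathcal I$ with $|I|\le k$.
2. Give each candidate weight $1$. If $X\ne\emptyset$, repeat for $16n$ rounds:
   - Normalize the weights to a distribution $\mu$, and obtain scores $s(w)$ from Probe$(\mu)$.
   - Let $\theta$ be the least score with $\mu\{w:s(w)\le\theta\}\ge1/2$.
   - Halve the weight of every $w$ with $s(w)\le\theta$.
3. Return a feasible superset of the queried set that received the largest answer.

**Algorithm 2: Probe$(\mu)$**

1. Form a list $\mathcal P$ of $2n$ sets: the supports of $n$ independent draws from $\mu$, and the $n$ singletons. Replace any singleton outside $\mathcal I$ by $\emptyset$. Let $p_i$ be the fraction of the list that contains $i$.
2. Call $w$ *light* if $w(A)\le1/\tau$ for all $A\in\mathcal P$. Call $w$ *represented* if $\sum_{i\in B_w}1/p_i\le64n$.
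3. For each light $w$ and $A\in\mathcal P$, fix a distribution $\nu_{w,A}$ on sets $I\subseteq A\cap B_w$ with $|I|\le k$, such that $\Pr[i\in I]=k\tau w_i$ for $i\in A$. Let $\nu_w$ be its average over $A\in\mathcal P$.
4. For each $I$ with $Z_I:=\sum_{w\text{ light}}\mu(w)\nu_w(I)>0$, draw a light $w$ with probability $\mu(w)\nu_w(I)/Z_I$. Let $C_I$ be its support.
5. Independently of step 4, let $U$ be the union of $\tau$ independent uniform draws from $\mathcal P$.
6. Query all sets in $\mathcal P$. For each $I$ in step 4, query $C_I$, $U\cap C_I$ and $(U\cap C_I)\cup I$, and put $\hat d_I=\hat u((U\cap C_I)\cup I)-\hat u(U\cap C_I)$.
7. Return
$$
s(w)=\begin{cases}-\infty&w\text{ is not light},\\ \sum_I\nu_w(I)\,\hat d_I&w\text{ is light and represented},\\ +\infty&\text{otherwise}.\end{cases}
$$

The distribution in step 3 exists because $(k\tau w_i)_{i\in A}$ has entries in $[0,1]$ and sum at most $k$. Every such vector is a convex combination of indicators of sets of size at most $k$. Since $I\subseteq C_I\in\mathcal I$, all queries lie in $\mathcal I$. The algorithm does not use $\epsilon$.

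**Theorem 1.** *For every cost $c$, Algorithm 1 makes at most $81nD$ calls, all on subsets of feasible sets, and returns a feasible set $S$. With probability at least $1/2$,*

$$
u(S)\ge\frac{u(\mathrm{OPT})}{12\tau}-\frac{\tau\epsilon}{4}.
$$

*In particular, it is $\big(\frac1{24\tau},\,1,\,\frac\tau8,\,81nD\big)$-resilient for (Max).*

The proof is in Appendix A. It has three parts, in which $M$ denotes the largest utility of a queried set.

**Certifying an Unqueried Set (Lemma 2).** For $k=1$, the certificate is the inequality $u(H)\le u(U)+\sum_{i\in H}u(\{i\}\mid U)$ of Nemhauser, Wolsey and Fisher (1978). The first term is at most $\tau M$. Each marginal can only grow when $U$ is replaced by its intersection with a feasible set, where we can measure it. For larger $k$, we cover $H$ fractionally by sets of size at most $k$.

**Making Most Scores Small (Lemma 3).** Inside a fixed feasible set, $\tau+1$ independent samples together gain at most the value of that set. The last sample therefore gains at most a $1/\tau$ fraction of it in expectation. Step 4 makes this bound usable with only one test set $C_I$ for each $I$, shared by all candidates.

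**Reaching the Optimal Candidate.** The reweighting, in the style of Littlestone and Warmuth (1994), forces every candidate to score at or below the median in a constant fraction of the rounds. This includes the candidate that describes the optimum.

### 4.2 Resilience Guarantee for Cover

Now let $c$ be monotone and subadditive with $c(\emptyset)=0$. This includes every SCSC cost.

**Theorem 2.** *Let $0<\omega<\kappa$ and $r=\lceil24\tau\ln(8\kappa/\omega)\rceil$. There is an algorithm with $N=O(nDr\log^2n)$ calls whose output, for every $\epsilon\le\omega/(24\tau^2)$, satisfies*

$$
u(S)\ge\kappa-\omega\ \text{ always},\qquad \mathbb E\,c(S)\le(2r+1)\,c(\mathrm{OPT}).
$$

*For this range of $\epsilon$, it is $(2r+1,\,1-\omega/\kappa,\,0,\,N)$-resilient for (Cover).*

The algorithm searches over budgets, as in Iyer and Bilmes (2013), and repeatedly applies Algorithm 1 to the residual utility. Appendix B gives the details. Neither the guarantee nor the tolerated error depends on curvature, cost ratios or minimum marginal gains. If $u$ and $\kappa$ are integer-valued, $\omega=1/2$ gives an exactly feasible set.

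### 4.3 Limits of Resilience

Define

$$
b(n,N)=\lceil\log_2(4n(N+1))\rceil,\qquad
\gamma(n,N)=\Big\lfloor\Big(\frac n{88\,b(n,N)}\Big)^{1/3}\Big\rfloor .
$$

**Theorem 3.** *Suppose $\gamma=\gamma(n,N)\ge1$. There is a monotone submodular cost $c$, and a threshold for each problem, such that every $(\alpha,\beta,\delta,N)$-resilient algorithm satisfies*

$$
\alpha\le\frac{\beta+1}{\gamma}\ \text{ for (Max)},\qquad
\beta\le\frac{\alpha+1}{\gamma}\ \text{ for (Cover)}.
$$

*This holds with $\epsilon=0$ and with calls allowed on all sets.*

The proof is in Appendix C. For $N=81nD$ we have $b(n,N)=O(k\log(en/k))$. Theorems 1 and 3 therefore differ by a factor $O(\log^{1/3}(en/k))$ for every $k$.

## 5 From Cube-Root Resilience to Bandit Guarantees

Let $u$ take values in $[0,1]$, and fix a horizon $T\ge2$. In round $t$ the learner plays $S_t$ and sees an independent observation in $[0,1]$ with mean $u(S_t)$. Following Aggarwal et al., regret and CCV are

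$$
\begin{aligned}
\mathcal R&=\alpha T\,u(\mathrm{OPT})-\mathbb E\sum_tu(S_t),&\mathcal V&=\mathbb E\sum_tc(S_t)-\beta\kappa T&&\text{for (Max)},\\
\mathcal R&=\mathbb E\sum_tc(S_t)-\alpha T\,c(\mathrm{OPT}),&\mathcal V&=\beta\kappa T-\mathbb E\sum_tu(S_t)&&\text{for (Cover)}.
\end{aligned}
$$

Their reduction, applied to Theorem 1 with $k=1$, gives regret $\tilde O(n^{8/9}T^{2/3})$. We improve the rate by selecting the best of several runs and testing it.

### 5.1 The Learners

To simulate a call at accuracy $\epsilon$, play the set $\lceil\epsilon^{-2}\ln(2T)\rceil$ times and average the observations.

For (Max), work in phases with $\epsilon=1/2,1/4,\dots$. In each phase, run Algorithm 1 independently $\lceil2\log_2T\rceil$ times, and make one further call on each output. If the largest of these answers is at least $\tau\epsilon$, play the corresponding set in all remaining rounds.

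For (Cover), run the algorithm of Theorem 2 once with $\epsilon=\omega/(24\tau^2)$. Pad it to exactly $N$ calls, and then play its output. Both learners stop at time $T$.

### 5.2 Regret and CCV Bounds

**Theorem 4.**

*(a) For (Max) with any monotone cost, the learner plays only feasible sets. With $\alpha=1/(24\tau)$, it has $\mathcal R=O(\tau\sqrt{nDT}\log T)$. For $k=1$, this is $O(n^{4/3}\sqrt T\log T)$.*

*(b) For (Cover), with the costs and parameters of Theorem 2, the learner has $\mathcal R\le c(\Omega)(T_0+1)$ and $\mathcal V\le T_0+1$, where $T_0=O(N\tau^4\omega^{-2}\log T)$.*

**Theorem 5.** *Suppose $\gamma=\gamma(n,T)\ge1$. For each problem and every learner, there is an instance with a known monotone submodular cost and noiseless feedback on which*

$$
\mathcal R+\mathcal V\ge\Big(\alpha-\frac{\beta+1}\gamma\Big)T\ \text{ for (Max)},\qquad
\mathcal R+\mathcal V\ge\Big(\beta-\frac{\alpha+1}\gamma\Big)T\ \text{ for (Cover)}.
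$$

Both proofs are in Appendix D. Together they locate the ratios that can be learned.

**Corollary 1.** *Consider (Max) with known monotone costs and $\beta=1$. Regret and CCV at most $\mathrm{poly}(n)\,T^{1-\eta}$, for some fixed $\eta>0$, are attainable with $\alpha=\Omega(n^{-1/3})$ and require $\alpha=O((\log n/n)^{1/3})$.*

*Proof.* The first claim is Theorem 4(a). For the second, choose $T$ polynomial in $n$ so that the assumed bounds give $\mathcal R+\mathcal V\le T/n$. Theorem 5 then gives $\alpha\le2/\gamma(n,T)+1/n$ for large $n$. ∎

## 6 Conclusions

When the cost is known, submodularity of the utility alone guarantees a resilient maximization algorithm. The optimal loss with polynomially many calls is $\tilde\Theta(n^{1/3})$, both offline and under bandit feedback. The same holds for cover with a submodular cost and a constant relative shortfall, where an unknown cost forces a loss of about $\sqrt n$. We have not closed the remaining factor $\log^{1/3}n$, and we do not know whether $\delta=O(n^{1/3})$ is optimal at this ratio.

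## Appendix A. Proof for the Maximization Problem

We use three standard facts about a utility $h$.

- **(F1)** If $B'\subseteq B$, then $h(A\mid B)\le h(A\mid B')$. The functions $h(\cdot\mid B)$ and $h(\cdot\cap B)$ are utilities.
- **(F2)** For every $H$ there is $x\ge0$, supported on $H$, with $x(H)=h(H)$ and $x(S)\le h(S)$ for all $S$. Its entries are the successive marginals in any ordering of $H$ (Edmonds, 1970).
- **(F3)** If $a_I\ge0$ and $\sum_{I\ni i}a_I\ge1$ for all $i\in H$, then $h(H)\le\sum_Ia_Ih(I)$. Indeed, (F2) gives $x(H)\le\sum_Ia_Ix(I)\le\sum_Ia_Ih(I)$.

Assume $u(\mathrm{OPT})>0$, since otherwise the value guarantee is trivial. Put $v=u(\mathrm{OPT})/3$. Let $M$ be the largest true utility of a set queried during the whole run. Within a round, put $d_I=u(I\mid U\cap C_I)$. Then $0\le d_I\le u(C_I)\le M$ and $|\hat d_I-d_I|\le2\epsilon$.

**Lemma 1.** *Either some $I\in\mathcal I$ with $|I|\le k$ has $u(I)\ge v/\tau$, or some $w^*\in X$ satisfies*

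$$
v\,w^*(S)\le u(S)\quad\text{for all }S\subseteq\Omega.\tag{1}
$$

*Proof.* Take $x$ from (F2) for $H=\mathrm{OPT}$. Let $Q$ consist of the $k$ elements of $\mathrm{OPT}$ with the largest entries, or all of $\mathrm{OPT}$ if it has fewer. If $x(Q)\ge v/\tau$, take $I=Q$.

Otherwise $|Q|=k$, every entry outside $Q$ is at most $v/(k\tau)$, and these entries sum to more than $2v$. The integers $\lfloor nx_i/v\rfloor$, for $i\notin Q$, therefore sum to at least $n$. Decrease them, keeping them nonnegative integers, until their sum is $n$. Divide by $n$ and put zeros on $Q$. The resulting vector $w^*$ lies in $X$ and satisfies $vw^*\le x$. ∎

**Lemma 2.** *Let $w^*\in X$ satisfy (1). If $s(w^*)\le32M/\tau+2\epsilon$ in some round, then*

$$
M\ge\frac v{4\tau}-\frac{\tau\epsilon}{16}.\tag{2}
$$

*Proof.* If $w^*$ is not light, some queried $A\in\mathcal P$ has $u(A)\ge v\,w^*(A)>v/\tau$, and (2) follows.

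Otherwise $w^*$ is light and represented, because its score is not $+\infty$. Let $H=\{i:128n\,w_i^*p_i\ge1\}$. Then

$$
w^*(\Omega\setminus H)\le\sum_{i\in B_{w^*}}\frac1{128n\,p_i}\le\frac12,
$$

so (1) gives $u(H)\ge v/2$.

Put $\lambda=128n/(k\tau)$. Since $\tau^3\ge4096n/k$, we have $\lambda\le\tau^2/32$. For every $i\in H$,

$$
\sum_{I\ni i}\lambda\,\nu_{w^*}(I)=\lambda k\tau\,w_i^*p_i\ge1.
$$

Apply (F3) to $u(\cdot\mid U)$, followed by (F1):

$$
u(H\mid U)\le\lambda\sum_I\nu_{w^*}(I)\,d_I\le\lambda\big(s(w^*)+2\epsilon\big)\le\tau M+\frac{\tau^2\epsilon}8.
$$

Also $u(U)\le\tau M$, because $U$ is a union of $\tau$ queried sets. Hence

$$
v/2\le u(H)\le u(U)+u(H\mid U)\le2\tau M+\tau^2\epsilon/8,
$$

which rearranges to (2). ∎

**Lemma 3.** *In each round, $\theta\le32M/\tau+2\epsilon$ with probability at least $7/8$.*

*Proof.* Condition on the earlier rounds, which fixes $\mu$.

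**1. Most candidates are represented.** Draw $w\sim\mu$ independently of $\mathcal P$. Let $m_i$ count the $n$ sampled supports that contain $i$. For $i\in B_w$ we have $p_i=(m_i+1)/(2n)$. The sampled supports and $B_w$ are $n+1$ exchangeable sets, so

$$
\mathbb E\,\frac{\mathbf 1[i\in B_w]}{m_i+1}\le\frac1{n+1}.
$$

Summing over $i$ gives $\mathbb E\sum_{i\in B_w}1/p_i\le2n$. By Markov's inequality, the expected $\mu$-mass of unrepresented candidates is at most $1/32$.

**2. A further sample adds little.** Condition on $\mathcal P$ and fix a light $w$. Let $h=u(\cdot\cap B_w)$, and let $A_1,\dots,A_{\tau+1}$ be independent uniform draws from $\mathcal P$. By (F1), the numbers

$$
\mathbb E\,h(A_j\mid A_1\cup\dots\cup A_{j-1}),\qquad j=1,\dots,\tau+1,
$$

are nonincreasing in $j$. Their sum is at most $u(B_w)$, so the last is at most $u(B_w)/\tau$.

A draw from $\nu_w$ is a subset of $A\cap B_w$ for a uniform $A\in\mathcal P$. By monotonicity,

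$$
\mathbb E_U\sum_I\nu_w(I)\,u(I\mid U\cap B_w)\le\frac{u(B_w)}\tau.\tag{3}
$$

**3. The shared test sets inherit this bound.** For light $w$, define

$$
\rho(w)=\sum_I\nu_w(I)\frac{d_I}{u(C_I)},
$$

with the convention $0/0=0$. Given $\mathcal P$, each $C_I$ is independent of $U$. Its law in step 4 of Probe, together with (3), gives

$$
\mathbb E\sum_{w\text{ light}}\mu(w)\rho(w)
=\sum_IZ_I\,\mathbb E\frac{d_I}{u(C_I)}
=\sum_{w\text{ light}}\mu(w)\,\mathbb E_U\sum_I\nu_w(I)\frac{u(I\mid U\cap B_w)}{u(B_w)}
\le\frac1\tau.
$$

So the expected $\mu$-mass of light candidates with $\rho(w)>32/\tau$ is at most $1/32$.

**4. The median.** The exceptional candidates of parts 1 and 3 have expected mass at most $1/16$. With probability at least $7/8$, their mass is at most $1/2$. Every other candidate either has score $-\infty$ or satisfies

$$
s(w)\le M\rho(w)+2\epsilon\le32M/\tau+2\epsilon.
$$

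On this event, $\theta$ obeys the same bound. ∎

**Proof of Theorem 1.** Step 1 makes at most $D$ calls, and each round makes at most $2n+3D\le5D$. The total is at most $81nD$.

We claim that (2) holds with probability at least $1/2$. In the first case of Lemma 1, it always holds by step 1. In the second case, let $P$ be the number of rounds in which the weight of $w^*$ is halved. Each round multiplies the total weight by at most $3/4$. Therefore

$$
2^{-P}\le4^n(3/4)^{16n},\qquad\text{so}\qquad P\ge\big(16\log_2\tfrac43-2\big)n>4n.
$$

The expected number of rounds in which the bound of Lemma 3 fails is at most $2n$. With probability at least $1/2$, there are fewer than $4n$ such rounds. Some round then has $s(w^*)\le\theta\le32M/\tau+2\epsilon$, and Lemma 2 proves the claim.

The output satisfies $u(S)\ge M-2\epsilon$. Since $\tau\ge16$, inequality (2) gives $u(S)\ge u(\mathrm{OPT})/(12\tau)-\tau\epsilon/4$. The guarantee in expectation follows because $u\ge0$. ∎

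## Appendix B. Algorithm and Proof for the Cover Problem

To *test* a set, query it once. It *passes* if the answer is at least $\kappa-3\omega/4$. Since $\epsilon\le\omega/4$, a passing set has utility at least $\kappa-\omega$, and every set of utility at least $\kappa-\omega/2$ passes.

**Algorithm 3: Cover by Repeated Maximization**

1. Sort the elements by increasing $c(\{i\})$. Let $S_0$ be the shortest nonempty prefix that passes, and let $c_0$ be the singleton cost of its last element.
2. For each budget $L=2^jc_0$ with $0\le j\le\lceil\log_2n\rceil$, perform $\lceil\log_2n\rceil$ trials. A trial starts with $S=\emptyset$ and repeats the following $r$ times: run Algorithm 1 on $u(\cdot\mid S)$ under the constraint $c\le L$, and add its output to $S$. Test the final set of each trial.
3. Return the cheapest set among $S_0$ and the passing final sets.

**Proof of Theorem 2.** We simulate a call to $u(\cdot\mid S)$ by two calls to $\hat u$, with error at most $2\epsilon$. This gives the stated $N$. The output passed its test, so its utility is at least $\kappa-\omega$.

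The shortest prefix containing $\mathrm{OPT}$ passes. By monotonicity and subadditivity of $c$,

$$
c_0\le c(\mathrm{OPT}),\qquad c(S_0)\le nc_0.
$$

If $c(\mathrm{OPT})\ge nc_0$, the output costs at most $c(\mathrm{OPT})$. Otherwise some budget satisfies $c(\mathrm{OPT})\le L\le2c(\mathrm{OPT})$. Consider a trial with this budget. Its final set costs at most $2r\,c(\mathrm{OPT})$.

Let $G=\kappa-u(S)$ be the current gap. The residual problem has optimum at least $u(\mathrm{OPT}\mid S)\ge G$. By Theorem 1, with conditional probability at least $1/2$, the next gap is at most

$$
\Big(1-\frac1{12\tau}\Big)G+\frac{\tau\epsilon}2.
$$

The gap never increases. Thus, for $\Phi=\max\{G-6\tau^2\epsilon,0\}$, each repetition multiplies the conditional expectation of $\Phi$ by at most $1-1/(24\tau)$. After $r$ repetitions,

$$
\mathbb E\,\Phi\le\kappa e^{-r/(24\tau)}\le\omega/8.
$$

With probability at least $1/2$, we then have $G\le\omega/4+6\tau^2\epsilon\le\omega/2$, and the trial passes. This holds conditionally on earlier trials, so all trials with budget $L$ fail with probability at most $1/n$. Hence the expected cost of the output is at most

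$$
2r\,c(\mathrm{OPT})+c(S_0)/n\le(2r+1)\,c(\mathrm{OPT}).\qquad∎
$$

## Appendix C. Proof of the Offline Lower Bound

Write $b=b(n,N)$, $\gamma=\gamma(n,N)$, $a=\gamma b$ and $K=2^{b-1}$. The next lemma adapts the construction of Balcan and Harvey (2018). We include a direct proof.

**Lemma 4.** *There are monotone submodular functions $c,u_1,\dots,u_K:2^\Omega\to[0,a]$, vanishing on $\emptyset$, and sets $A_1,\dots,A_K$ such that:*

1. *$c(A_j)\le b$ and $u_j(A_j)=a$ for every $j$;*
2. *for every $S$, at most $2\gamma$ indices $j$ have $u_j(S)\ne c(S)$.*

*Proof.* **1. An expanding family.** Since $88\gamma^2a\le n$, we can choose $a$ disjoint rows of $88\gamma^2$ elements each. Let every $A_j$ pick one element from each row, uniformly and independently. Write $A(J)=\bigcup_{j\in J}A_j$. We claim that, with positive probability,

$$
|A(J)|\ge(a-b/2)|J|\quad\text{whenever }|J|\le4\gamma.\tag{4}
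$$

Fix $J$ of size $\ell\in\{1,\dots,4\gamma\}$, and reveal its $a\ell$ picks in order. Each repeats an earlier pick with conditional probability at most $1/(22\gamma)$. If (4) fails for $J$, there are at least $m=\lceil b\ell/2\rceil$ repeats. This has probability at most

$$
\binom{a\ell}m(22\gamma)^{-m}\le(e/11)^m\le2^{-b\ell}.
$$

The union bound gives $\sum_{\ell=1}^{4\gamma}K^\ell2^{-b\ell}<1$. Fix a family satisfying (4).

**2. The functions.** For $Y\subseteq[K]$, define

$$
\phi(S,J)=|S\cup A(J)|-(a-b)|J|,\qquad
F_Y(S)=\min\Big\{a,\ \min_{J\subseteq Y,\,|J|\le2\gamma}\phi(S,J)\Big\}.
$$

By (4), $\phi(S,J)\ge b|J|/2$ whenever $|J|\le4\gamma$. Thus $F_Y$ is nonnegative and vanishes on $\emptyset$. It is clearly monotone. The same bound gives $\phi(S,J)>a$ for $2\gamma<|J|\le4\gamma$. Hence $\phi(S,J)\ge F_Y(S)$ for all $J\subseteq Y$ with $|J|\le4\gamma$.

To check submodularity, take sets $S$ and $S'$. If either has value $a$, so does their union, and the inequality follows from monotonicity. Otherwise let $J$ and $J'$ attain the two minima. Then

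$$
\phi(S,J)+\phi(S',J')\ge\phi(S\cup S',J\cup J')+\phi(S\cap S',J\cap J')\ge F_Y(S\cup S')+F_Y(S\cap S').
$$

**3. The two properties.** Set $c=F_{[K]}$ and $u_j=F_{[K]\setminus\{j\}}$. We have $c(A_j)\le\phi(A_j,\{j\})=b$ and $\phi(A_j,\emptyset)=a$. If $j\notin J$ and $1\le|J|\le2\gamma$, then (4), applied to $J\cup\{j\}$, gives

$$
\phi(A_j,J)\ge a-b/2+b|J|/2\ge a.
$$

So $u_j(A_j)=a$.

Finally, $c\le u_j\le a$ everywhere. If $c(S)=a$, all the functions agree on $S$. Otherwise let $J$ attain the minimum defining $c(S)$. Then $u_j(S)=c(S)$ for every $j\notin J$. ∎

**Proof of Theorem 3.** Fix the algorithm's random bits, and run it with each call on a set $S$ answered by $c(S)$. Call $j$ *exposed* if $u_j$ differs from $c$ on a queried set or on the output. By Lemma 4, the fraction of exposed indices is at most

$$
\frac{2\gamma(N+1)}K\le\frac\gamma n\le\frac1\gamma.
$$

If $j$ is not exposed, the run on the exact oracle for $u_j$ is identical, and its output has $u_j(S)=c(S)$. In every case $u_j(S)-c(S)\le a$. Averaging over $j$ and the random bits yields an index $j$ for which

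$$
\mathbb E\,u_j(S)\le\mathbb E\,c(S)+b.\tag{5}
$$

For (Max), take $\kappa=b$. The optimal value is $a$, so (5) and resilience give $\alpha a\le\beta b+b$. For (Cover), take $\kappa=a$. The optimal cost is at most $b$, so $\beta a\le\alpha b+b$. Dividing by $a=\gamma b$ proves both bounds. ∎

## Appendix D. Proofs of the Online Guarantees

**Proof of Theorem 4.** By Hoeffding's inequality, a simulated call has error greater than $\epsilon$ with probability at most $1/(2T^2)$. At most $T$ calls are completed within the horizon.

We analyze a coupled process in which each answer is clipped to lie within $\epsilon$ of the true value. Theorems 1 and 2 apply to this process. It differs from the real one with probability at most $1/(2T)$. This changes the expected total utility by at most $1/2$ and the expected total cost by at most $c(\Omega)/2$.

(a) Since $c$ is monotone, every set in $\mathcal I$ is feasible, and so is every play. Let $\Delta=u(\mathrm{OPT})/(24\tau)$. We may assume $\Delta>0$. Each round contributes at most $\Delta$ to the regret.

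In a phase, let $y$ be the largest answer on the outputs, and let $S$ be the corresponding set. By Theorem 1, except with probability at most $T^{-2}$,

$$
y\ge2\Delta-\tau\epsilon/4-\epsilon\ge2\Delta-\tau\epsilon/2.
$$

At most $T$ phases occur, so failures contribute at most $1$ to the regret. Suppose none occurs.

If the learner commits, then $y\ge\tau\epsilon$. This gives $y\ge4\Delta/3$, and hence $u(S)\ge y-\epsilon\ge15y/16\ge\Delta$. All later rounds contribute nonpositive regret.

The learner commits at the latest in the first phase with $\tau\epsilon\le\Delta$. That phase has $\epsilon>\Delta/(2\tau)$. Summing the lengths of the phases up to it, exploration lasts $O(nD\tau^2\Delta^{-2}\log^2T)$ rounds. Therefore

$$
\mathcal R\le\min\Big\{T\Delta,\ O\Big(\frac{nD\tau^2\log^2T}\Delta\Big)\Big\}+2=O\big(\tau\sqrt{nDT}\log T\big).
$$

(b) Exploration lasts at most $T_0=N\lceil(24\tau^2/\omega)^2\ln(2T)\rceil$ rounds. Each contributes at most $c(\Omega)$ to the regret and at most $1$ to the CCV. By Theorem 2, every later round of the clipped process has nonpositive expected contribution to both. Adding the coupling error gives the claim. ∎

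**Proof of Theorem 5.** Take the functions of Lemma 4 with $N=T$ and divide them by $a$. Let the feedback be the exact utility. As in the proof of Theorem 3, for fixed random bits the $T$ plays expose at most a $1/\gamma$ fraction of the indices. Hence some $j$ satisfies

$$
\mathbb E\sum_{t=1}^T\big(u_j(S_t)-c(S_t)\big)\le\frac T\gamma.
$$

For (Max), take $\kappa=1/\gamma$, so that $u_j(\mathrm{OPT})=1$. Then $\mathcal R+\mathcal V\ge\alpha T-\beta T/\gamma-T/\gamma$. For (Cover), take $\kappa=1$, so that $c(\mathrm{OPT})\le1/\gamma$. Then $\mathcal R+\mathcal V\ge\beta T-\alpha T/\gamma-T/\gamma$. ∎
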